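# The Energy Complexity of Smooth Convex Federated Learning With Volatile Clients

Claude

*Autonomous unpublished manuscript*

***Abstract*—A client spends energy whenever it is selected for federated learning, and a client that drops out spends it for nothing. This paper determines, up to universal constants, the least energy per client with which $K$ such clients can minimize an average of $L$-smooth convex losses to a small target error, for every strong convexity parameter $0\le\mu\le L/4$. The results are worst case over the dimension. They concern randomized policies that access the losses through values and gradients and have no deadline. The lower bounds hold over any channel and for any fixed amount of local training per session. The matching algorithm uses exact gradients and noiseless aggregation. For convex losses and relative error $1/K$, the least expected number of completed sessions per client is $(1+o(1))\log_2\ln K$. In particular, the $K\log\log K$ term in the best known algorithms for smooth convex finite sums is necessary, which closes the gap in the oracle complexity of that problem. At the same error, a fixed positive dropout probability and a fixed fraction of wasted energy raise the required battery capacity from $\Theta(\log\log K)$ to $\Theta(\log K)$ sessions. The lower bound comes from counting the subsequences of the participation history. The algorithm is an accelerated variance-reduced method that samples clients without replacement.**

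***Index Terms*—Energy constraint, federated learning, finite-sum optimization, lower bound, volatile client.**

## I. Introduction

### A. Background

In federated learning (FL), devices train a common model while their data stay local [2]. Over-the-air computation (AirComp) lets many devices upload at once [3], which relieves the shortage of bandwidth. Local training still drains the battery, so a device can take part only a limited number of times [4]. It may also be *volatile*, meaning that it can abandon a session before producing an update [5].

Shi, Lin, Wang, Li and Zomaya [1] combined these two constraints. They asked how to select volatile clients with individual energy budgets so as to minimize the final training loss. They then replaced that loss with a surrogate, the total number of completed updates, and optimized the surrogate with a bandit algorithm.

### B. Motivation

The surrogate leaves the underlying question open: how much energy does a given accuracy require, when both selection and training are designed as well as possible?

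The answer was unknown even without dropouts. If a session consists of one gradient evaluation, the question becomes the oracle complexity of minimizing a finite sum. For $K$ smooth convex losses and relative error $\varepsilon$, the best bounds known to us are

$$\Omega\big(K+\sqrt{K/\varepsilon}\big)\quad\text{[9]}\qquad\text{and}\qquad O\big(K\log\log K+\sqrt{K/\varepsilon}\big)\quad\text{[13]}.$$

They disagree about whether a bounded number of sessions per client suffices for $\varepsilon=1/K$. This is the range of budgets that matters for battery-powered devices.

This paper settles the question in the model of Sections III and IV. Its contributions are as follows.

- We determine the least expected energy per client up to universal constants, for $K\ge40$, $\mu\le L/4$, $\varepsilon\le2^{-7}$ and every dropout probability below one. If also $\varepsilon\le K^{-1/2}$, we determine the least battery capacity (Theorem 1).
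- We prove that the $\log\log K$ term is necessary. For convex losses at $\varepsilon=1/K$ we find its exact leading constant (Theorem 2).
- We identify a property of the participation history that limits every policy on a family of hard instances: the length of a random sequence of clients that the history contains as a subsequence (Lemma 2).
- We give a matching algorithm in which every client completes at most two sessions per epoch. It needs no knowledge of the dropout statistics.

## II. Related Works

### A. Energy-Limited and Volatile Clients

Scheduling under energy constraints is studied in [4], and bandit selection of volatile clients in [1], [5]. Another line of work corrects for uneven availability by storing old updates [6], estimating participation rates [7], or compensating for missed computation [8]. These works do not determine the energy per client that an accuracy target requires.

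### B. Finite-Sum Optimization

Woodworth and Srebro [9] proved the lower bound quoted above, together with a strongly convex counterpart. Hannah *et al.* [10] found the optimal linear rate when $K$ far exceeds the condition number. Their hard instances consist of many independent copies of Nesterov's chain [16].

On the algorithmic side, Katyusha [11] has an additive term $K\log(1/\varepsilon)$. Varag [12] reduced it to $K\log K$, and Song, Jiang and Ma [13] reduced it to $K\log\log K$; see also [14]. Li [15] removed the extra factor for $\varepsilon\ge K^{-1/2}$, but not near $\varepsilon=1/K$. These methods sample with replacement, so some clients work much more than others. The analyses of variance reduction without replacement that we know, such as [21], give slower rates.

Our lower bound borrows random rotations and flat regions from [9]. What is new is the replacement of independent chains by one tree indexed by sequences of clients. Our algorithm borrows the gradient correction of [17], the momentum of [11], [18], and the weight recursion of [13]. Its analysis adapts the swapping argument of [19], [20].

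## III. System Model

### A. System Overview

There are $K$ clients, and the objective is

$$F(w)=\frac1K\sum_{k=1}^KF_k(w),\qquad w\in\mathbb R^d.$$

*Assumption 1:* Each $F_k$ is $L$-smooth and $\mu$-strongly convex, where $0\le\mu\le L/4$. The function $F$ has a minimizer $w^*$ with $\|w^*\|\le R$.

Write $F^*=F(w^*)$ and $\kappa=L/\mu\in[4,\infty]$. The parameters $K,L,\mu,R$ are known.

In each round the server selects some clients, and each of them starts a *session*. A client that completes its session evaluates $F_k$ and $\nabla F_k$ at up to $Q$ adaptively chosen points. Here $Q\ge1$ is any fixed number, so multi-step local training is included. The work of a client that drops out is lost.

*Assumption 2:* Given the entire past, a session ends in a dropout with probability at most $q<1$.

Dropouts may therefore be heterogeneous, nonstationary and adaptive.

A *policy* chooses the selected clients, the evaluation points and a final model $\hat w$. It may use random bits, past dropouts and all evaluations made in completed sessions. The number of rounds is unrestricted.

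### B. Over-the-Air Computation for Aggregation

In AirComp the server receives a noisy sum of the uploads. Our lower bounds give it every individual evaluation exactly, so they apply to AirComp and to any other uplink. Our algorithm uses only the sum of the uploads in each round, and we assume that this sum is received without noise.

## IV. Energy Consumption and Problem Formulation

### A. Energy Consumption

Following [1], we distinguish useful from wasted energy. A completed session costs $E^{suc}$. A dropout costs an amount that depends on how far training has progressed and is at most $E^{wat}$, where $0<E^{wat}\le E^{suc}$. The worst-case expected cost of obtaining one completion is

$$\bar E=E^{suc}+\frac q{1-q}E^{wat}.$$

### B. Problem Formulation

A policy has *relative error* $\varepsilon$ if $\mathbb E[F(\hat w)-F^*]\le\varepsilon LR^2$ for all losses and dropout processes satisfying Assumptions 1 and 2. We consider two kinds of budget.

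- $E_{\rm mean}$ is the infimum of those $E$ for which, in every dimension, some policy has relative error $\varepsilon$ while each client's expected energy is at most $E$.
- $E_{\rm bat}$ is defined in the same way, except that each client's energy must never exceed $E$. This is the constraint of [1].

Put $\delta=\max\{\varepsilon,1/\kappa\}$ and $N=1+N_1+N_2+N_3$, where

$$N_1=\ln\frac{\ln(2+K)}{\ln(2+K\delta)},\qquad N_2=\frac1{\sqrt{K\delta}},\qquad N_3=\Big(1+\sqrt{\frac\kappa K}\Big)\frac{\ln(\delta/\varepsilon)}{\ln(2+K/\kappa)}.$$

We set $N_3=0$ when $\delta=\varepsilon$. The symbols $\asymp$, $\gtrsim$ and $O(\cdot)$ hide only universal constants.

**Theorem 1.** *Under Assumptions 1 and 2, let $K\ge40$ and $0<\varepsilon\le2^{-7}$. Then*

$$E_{\rm mean}\asymp N\bar E. \tag{1}$$

*If also $\varepsilon\le K^{-1/2}$, then*

$$E_{\rm bat}\asymp N\bar E+E^{wat}\,\frac{\ln(1/\varepsilon)}{\ln(1/q)}, \tag{2}$$

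*where the last term is zero for $q=0$.*

**Theorem 2.** *Let $\mu=0$ and $\varepsilon=1/K$. As $K\to\infty$, uniformly in the other parameters,*

$$E_{\rm mean}=(1+o(1))\,\bar E\log_2\ln K .$$

The lower bounds on $E_{\rm mean}$ will use only the total energy of all clients. Taking $q=0$ and $Q=1$ therefore gives the following.

**Corollary 1.** *In the range of (1), and in the worst case over the dimension, the optimal expected number of component gradient evaluations of a randomized algorithm is $\Theta(KN)$. For $\mu=0$ and $\varepsilon\le1/K$, this is $\Theta(K\log\log K+\sqrt{K/\varepsilon})$.*

Theorem 1 also shows where volatility is costly. Take $\mu=0$ and $\varepsilon=1/K$, and fix $q\in(0,1)$ and $E^{wat}/E^{suc}$. A client then spends $\Theta(\log\log K)$ sessions' worth of energy in expectation, but its battery must hold $\Theta(\log K)$. Without dropouts, both quantities are $\Theta(\log\log K)$.

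## V. Convergence Limit and Problem Transformation

Throughout this section, sessions fail independently with probability exactly $q$, and each failure costs exactly $E^{wat}$. If $M$ is the total number of completed sessions, the expected total energy is $\bar E\,\mathbb EM$. A budget $E$ of either kind thus gives

$$\mathbb EM\le mK,\qquad m=E/\bar E. \tag{3}$$

### A. The Depth of a Participation History

The *history* lists the clients of the $M$ completed sessions in time order. Sessions in the same round are ordered arbitrarily. A *word* is a sequence of clients in which adjacent entries differ.

Let $\omega$ be a random infinite word, independent of everything else. Its first letter is uniform, and each later letter is uniform among the $K-1$ permitted choices. The *depth* $H$ is the largest $j\ge0$ such that $\omega_1\cdots\omega_j$ is a subsequence of the history.

**Lemma 1.** *Suppose that (3) holds.*

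*(a) $\mathbb EH\le11m+1$.*

*(b) If $D$ is an integer with $m+2\le D\le K/4$, then $\Pr(H<D)\ge(2D)^{-D}/D$.*

*Proof:* (a) A history has at most $\binom Mj$ subsequences of length $j$. Given the history,

$$\Pr(H\ge j)\le\binom Mj(K-1)^{-j}\le\Big(\frac{2eM}{jK}\Big)^j.$$

This is at most $2^{-j}$ when $j\ge11M/K$. Sum over $j\ge1$ and take expectations.

(b) By Markov's inequality, $M\le(D-1)K$ with probability at least $1/D$. In that case, cut the history into $D$ consecutive blocks of length at most $K-K/D+1$. Each block omits at least $K/D-1$ clients.

Given the earlier letters, $\omega_i$ is absent from block $i$ with probability at least $(K/D-2)/K\ge1/(2D)$. If this happens for all $i\le D$, induction shows that $\omega_1\cdots\omega_i$ is not a subsequence of the first $i$ blocks. Hence $H<D$. ∎

### B. Problem Transformation

We now turn small depth into training error. Choose $\lambda>0$ with $\mu\le\lambda\le L/4$, a number $\rho\in(0,1]$, and an integer $D\ge1$. Define

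$$\theta=\frac{4K\lambda}L,\qquad s_D=0,\qquad s_{j-1}=\rho\,(s_j^2+\rho s_j+\theta)\quad(1\le j\le D). \tag{4}$$

Call $(\lambda,\rho,D)$ *admissible* if $(\rho+s_j)^2\le K/2$ for every $j$.

Let $y_j=Y\rho^j$ for $0\le j\le D$, with $Y>0$ chosen so that $\sum_jy_j^2=R^2/4$. For integers $n\ge0$, put

$$\Gamma(n)=\sum_{n<j\le D}y_j^2,$$

and interpolate linearly. The function $\Gamma$ is convex and nonincreasing.

**Lemma 2.** *Fix an admissible triple, $m$, $Q$ and $\zeta>0$. For all sufficiently large $d$, there is a random instance satisfying Assumption 1 on which every policy obeying (3) has*

$$\mathbb E[F(\hat w)-F^*]\ge\frac\lambda2\,\mathbb E\,\Gamma(H)-\zeta. \tag{5}$$

*The instance also satisfies $\|\nabla F_k(w)\|\le2LR$ whenever $\|w\|\le R$.*

*Proof:*

*Step 1: A chain.* For $r\in\mathbb R^{D+1}$, define

$$\Phi(r)=\frac\lambda2\sum_{j=0}^Dr_j^2+\frac L{8K}\sum_{j=0}^{D-1}\big((\rho+s_j)r_j-r_{j+1}\big)^2-\ell r_0,$$

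where $\ell=\frac{LY}{4K}(\theta+s_0^2+\rho s_0)$. Admissibility gives $\ell\le LR$.

At $r=y$, the $j$th expression inside the square equals $s_jy_j$. For $1\le j\le D$, (4) therefore gives

$$\partial_j\Phi(y)=\frac{Ly_j}{4K}\Big(\theta+s_j^2+\rho s_j-\frac{s_{j-1}}\rho\Big)=0.$$

The choice of $\ell$ gives $\partial_0\Phi(y)=0$. Thus $y$ minimizes $\Phi$.

*Step 2: Lifting the chain to a tree.* The *nodes* are the words of length at most $D$, including the empty word $\emptyset$. Let $V$ be their number, and let $p(v)$ be the probability that $\omega$ begins with $v$.

Choose a uniformly random orthonormal family $(u_v)$ in $\mathbb R^d$, indexed by the nodes, and write $w_v=\langle u_v,w\rangle$. The *edges of client $k$* are the pairs of nodes $(v,vk)$. Set

$$F_k^0(w)=\frac\lambda2\|w\|^2-\ell w_\emptyset+\frac L8\sum_{(v,vk)}\Big((\rho+s_{|v|})\sqrt{\tfrac{p(vk)}{p(v)}}\,w_v-w_{vk}\Big)^2. \tag{6}$$

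The edges of one client are pairwise disjoint, because each child ends in $k$ and no parent does. Also $p(vk)/p(v)\le1/(K-1)$. Hence the last term of (6) can be written as $\frac12\sum_ec_e\langle b_e,w\rangle^2$, where the $b_e$ are orthonormal and $0<c_e\le L/2$. In particular, $F_k^0$ is $3L/4$-smooth.

Let $F^0$ be the average of the $F_k^0$. Put $r_j(\omega)=w_v/\sqrt{p(v)}$ for $v=\omega_1\cdots\omega_j$. Substitution gives

$$F^0(w)=\mathbb E_\omega\,\Phi(r(\omega))+\frac\lambda2\|w_\perp\|^2,$$

where $w_\perp$ is the component of $w$ orthogonal to all the $u_v$. By Step 1, the minimizer of $F^0$ is

$$w^\circ=\sum_v\sqrt{p(v)}\,y_{|v|}\,u_v,\qquad\|w^\circ\|=R/2. \tag{7}$$

*Step 3: Flat regions at every scale.* For a unit vector $b$ and $c\in(0,1)$, let

$$\psi_b(w)=\tfrac12\big(|\langle b,w\rangle|-c\|w\|\big)_+^2 .$$

Its gradient is Lipschitz. Where $\psi_b>0$, write $\bar w=w/\|w\|$ and $\sigma=\operatorname{sign}\langle b,w\rangle$. There the Hessian equals

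$$(\sigma b-c\bar w)(\sigma b-c\bar w)^\top-c\,(|\langle b,\bar w\rangle|-c)(I-\bar w\bar w^\top).$$

Consequently $-cI\preceq\nabla^2\psi_b\preceq bb^\top+3cI$ almost everywhere. Direct differentiation also gives $\|\nabla\psi_b(w)-\langle b,w\rangle b\|\le2c\|w\|$.

The actual losses are

$$F_k(w)=\Big(\frac\lambda2+\frac{cVL}4\Big)\|w\|^2-\ell w_\emptyset+\sum_{e\text{ an edge of }k}c_e\psi_{b_e}(w).$$

For $c\le1/(8V)$, they are $\lambda$-strongly convex and $L$-smooth. Moreover $\|\nabla F(w)-\nabla F^0(w)\|\le2cVL\|w\|$, so

$$\|w^*-w^\circ\|\le\|\nabla F(w^\circ)\|/\lambda\le cVLR/\lambda. \tag{8}$$

For small $c$, this gives $\|w^*\|\le R$. The gradient bound follows from $\nabla F_k(0)=-\ell u_\emptyset$ and smoothness.

*Step 4: What a policy can discover.* Maintain a set $S$ of *revealed* nodes, initially $\{\emptyset\}$. At the beginning of each completed session of client $k$, add every node $vk$ with $v\in S$. Then $S$ consists exactly of the nodes that are subsequences of the history so far. During that session, each edge of client $k$ has both endpoints in $S$ or neither.

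Consider an ideal run, in which the answers omit all edges outside $S$. This run depends only on the revealed vectors. Conditionally on the run so far and on those vectors, the remaining $u_v$ form a uniform orthonormal family in their orthogonal complement.

Call a query $w$ *bad* if $|w_v|>c\|w\|/2$ for some $v\notin S$. We count the final output as a query. By Markov's inequality, each query of the ideal run is bad with probability at most $4V/(c^2(d-V))$.

At a query that is not bad, every omitted edge has $|\langle b_e,w\rangle|\le c\|w\|$. Its contribution to both the value and the gradient is then zero. The real and ideal runs thus agree until the first bad query.

Fix $\eta>0$. By (3), the real run makes at most $1+QmK/\eta$ queries, except with probability $\eta$. Apply a union bound to that many queries of the ideal run. For large $d$, it follows that the real run has no bad query with probability at least $1-2\eta$.

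*Step 5: The error.* For the final set $S$, (7) gives

$$T:=\sum_{v\notin S}(w_v^\circ)^2=\mathbb E_\omega\,\Gamma(H)\le R^2/4.$$

Suppose that $\hat w$ is not bad. If $\|\hat w\|\le R$, the unrevealed coordinates give $\|\hat w-w^\circ\|\ge\sqrt T-cR\sqrt V/2$. If $\|\hat w\|>R$, then $\|\hat w-w^\circ\|\ge R/2\ge\sqrt T$.

Combine these bounds with (8) and $F(\hat w)-F^*\ge\frac\lambda2\|\hat w-w^*\|^2$. Choosing $c$ and $\eta$ small, and then $d$ large, proves (5). ∎

The depth depends on the order of participation as well as its amount. If every client spends its whole budget in one uninterrupted run, the history contains the same words as a history of length $K$. This remains true however large $M$ is.

### C. Proof of the Lower Bounds

Suppose that a budget $E$ achieves relative error $\varepsilon$ in every dimension, and let $m=E/\bar E$. Lemmas 1(a) and 2, with Jensen's inequality and $\zeta\to0$, give

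$$\varepsilon LR^2\ge\frac\lambda2\,\Gamma(11m+1) \tag{9}$$

for every admissible triple.

*1) Clients that are never heard.* Take

$$F_k(w)=\frac L2\|w\|^2-LR\sqrt K\,\xi_kw^{(k)},$$

where $w^{(k)}$ is the $k$th coordinate and the $\xi_k$ are independent uniform signs. Here $\|w^*\|=R$. If client $k$ never completes a session, the run does not depend on $\xi_k$. Averaged over that sign, its coordinate contributes at least $LR^2/(2K)$ to the error.

The expected fraction of unheard clients is therefore at most $2\varepsilon$. It is also at least $1-m$, so

$$m\ge1/2. \tag{10}$$

Now let $E$ be a battery capacity and $q>0$. A client whose first $\lfloor E/E^{wat}\rfloor$ sessions fail cannot afford a completion. Each client is thus unheard with probability at least $q^{E/E^{wat}}$, which gives

$$E\ge E^{wat}\,\frac{\ln(1/(2\varepsilon))}{\ln(1/q)}. \tag{11}$$

*2) The terms $N_1$ and $N_2$.* Take $\rho=1$ and $\lambda=\max\{\mu,32\varepsilon L\}$. Then $\lambda\le L/4$ and $\theta\le128K\delta$. Read backwards, (4) is the iteration

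$$t_0=0,\qquad t_{i+1}=t_i^2+t_i+\theta.$$

A depth $D\ge1$ is admissible when $(1+t_D)^2\le K/2$. Let $D\ge0$ be the largest integer satisfying this inequality.

Since $1+t_{i+1}+\theta\le(1+t_i+\theta)^2$, we have

$$1+t_i\le(1+\theta)^{2^i}. \tag{12}$$

Each step from a value $t_i\le\sqrt\theta$ adds at most $2\theta$. Hence $t_i\le2\theta i\le\sqrt\theta\le1/2$ for $1\le i\le1/(2\sqrt\theta)$. These two estimates give

$$D\ge\max\Big\{\Big\lfloor\frac1{2\sqrt\theta}\Big\rfloor,\ \Big\lfloor\log_2\frac{\ln(K/2)}{2\ln(2+\theta)}\Big\rfloor\Big\}.$$

In particular, $D+1\gtrsim N_1+N_2$.

For $\rho=1$ and $0\le n\le D$, we have $\Gamma(n)=(D-n)R^2/(4(D+1))$. If $m\le(D-3)/22$, then $\Gamma(11m+1)\ge R^2/8$. The right side of (9) would then be at least $2\varepsilon LR^2$, a contradiction. So $m>(D-3)/22$, and (10) yields

$$m\gtrsim1+N_1+N_2. \tag{13}$$

*3) The term $N_3$.* Suppose that $\delta=1/\kappa>\varepsilon$. Take $\lambda=\mu$, and let $\rho\in(0,1)$ solve $(1-\rho)^2=\theta\rho$.

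The map in (4) is increasing on $[0,\infty)$ and fixes $1-\rho$. Thus $\rho+s_j\le1$, and every $D$ is admissible. Letting $D\to\infty$ in (9) gives

$$\varepsilon LR^2\ge\frac{\mu R^2}8\,\rho^{22m+6}.$$

Furthermore,

$$\ln\frac1\rho=2\operatorname{arsinh}\sqrt{K/\kappa}\asymp\frac{\ln(2+K/\kappa)}{1+\sqrt{\kappa/K}}.$$

It follows that $N_3=O(m+1+N_2)$. Together with (13), this proves $m\gtrsim N$, the lower bound in (1). Combining it with (11) proves the lower bound in (2).

*4) The leading constant.* Let $\mu=0$ and $\varepsilon=1/K$, with $K$ large. Take $\rho=1$ and

$$D=\lfloor\log_2\ln K-2\log_2\ln\ln K\rfloor,\qquad\theta=(K/2)^{2^{-D-1}}-1.$$

By (12), the resulting triple is admissible. Suppose that $m\le D-2$. Since $\Gamma(H)\ge R^2/(4(D+1))$ whenever $H<D$, Lemmas 1(b) and 2 give

$$1=K\varepsilon\ge\frac{\theta}{32D(D+1)(2D)^D}.$$

But $\ln\theta\ge(\tfrac12-o(1))(\ln\ln K)^2$, while the logarithm of the denominator is $O(\ln\ln K\cdot\ln\ln\ln K)$. This is a contradiction. Hence $m>D-2$, which is the lower bound in Theorem 2. ∎

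The last argument uses only the instances of Lemma 2. The $\log\log K$ lower bound therefore persists when all client gradients are bounded by $2LR$ on the ball $\|w\|\le R$.

## VI. Solution and Algorithm

### A. Variance Reduction Without Replacement

A battery constraint limits the busiest client. Under sampling with replacement, $K$ draws typically select some client on the order of $\log K/\log\log K$ times. This can far exceed the budget in (2). We therefore sample without replacement and control the resulting dependence directly.

### B. Algorithm

The state consists of an anchor $a$, an auxiliary point $z$, and a weight $\alpha>0$. Initially $a=z=0$ and $\alpha=1$. Fix an integer $n$ with $40\le n\le K$, and put $\nu=n/20$.

**Algorithm 1: One Epoch.**

1. Set $\tau=\sqrt\nu/(\sqrt\nu+\sqrt\alpha)$ and $\gamma=(1-\tau)/(20L)$.
2. In successive rounds, select every client that has not yet delivered $\nabla F_k(a)$. Accumulate the received sums to obtain $g=\nabla F(a)$. Each client stores its own gradient.
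3. Draw a fresh uniform permutation $\pi$ of the clients, and set $x_1=(1-\tau)a+\tau z$.
4. For $i=1,\dots,n$, select client $\pi(i)$ until it completes a session, and set
$$x_{i+1}=x_i-\gamma\big(g+\nabla F_{\pi(i)}(x_i)-\nabla F_{\pi(i)}(a)\big).$$
5. Return
$$a^+=\frac1n\sum_{i=1}^nx_{i+1},\qquad z^+=a+\frac{x_{n+1}-a}\tau,\qquad\alpha^+=\frac\alpha{1-\tau}=\alpha+\sqrt{\nu\alpha}.$$

Each completed session uses one gradient evaluation. A client completes at most two sessions per epoch, and $1+n/K$ in expectation. Dropouts affect the time and energy used, but not the iterates.

### C. Theoretical Analysis

**Lemma 3.** *Let $\Psi=\alpha(F(a)-F^*)+\frac L2\|z-w^*\|^2$, and let $\Psi^+$ be its value after one epoch. Given the state, $\mathbb E\Psi^+\le\Psi$.*

*Proof:* Define

$$h_k(x)=F_k(x)-F_k(a)-\langle\nabla F_k(a),x-a\rangle,\qquad h=\frac1K\sum_kh_k.$$

Write $d_i=\nabla h_{\pi(i)}(x_i)$, $\Delta_i=x_{i+1}-x_i$ and $u=(1-\tau)a+\tau w^*$. Put $W_i=\mathbb E\|d_i\|^2$ and $W=\sum_{i\le n}W_i$.

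*Step 1: One update.* Set $G_i=F(x_{i+1})-(1-\tau)F(a)-\tau F^*$. The definition of $h$ gives

$$G_i=\langle g,x_{i+1}-u\rangle+h(x_{i+1})-\tau h(w^*).$$

Let $P_i=(\|x_i-u\|^2-\|x_{i+1}-u\|^2)/(2\gamma)$. We use the following three relations:

$$\langle g+d_i,x_{i+1}-u\rangle=P_i-\frac{\|\Delta_i\|^2}{2\gamma},$$

$$\langle d_i,x_i-u\rangle\ge h_{\pi(i)}(x_i)-\tau h_{\pi(i)}(w^*)+\frac{1-\tau}{2L}\|d_i\|^2,$$

$$h(x_{i+1})\le h(x_i)+\langle\nabla h(x_i),\Delta_i\rangle+\frac L2\|\Delta_i\|^2.$$

The first is the update rule, and the third is smoothness. For the second, split $x_i-u=(1-\tau)(x_i-a)+\tau(x_i-w^*)$. Apply convexity to the second part. To the first part, apply the standard inequality for smooth convex functions [16]:

$$0=h_k(a)\ge h_k(x)+\langle\nabla h_k(x),a-x\rangle+\frac{\|\nabla h_k(x)\|^2}{2L}.$$

Since $\gamma L\le1/2$,

$$\langle\nabla h(x_i)-d_i,\Delta_i\rangle-\Big(\frac1{2\gamma}-\frac L2\Big)\|\Delta_i\|^2\le2\gamma\|\nabla h(x_i)\|^2+2\gamma\|d_i\|^2.$$

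Also $\mathbb Eh_{\pi(i)}(w^*)=h(w^*)$. Combining these facts gives

$$\mathbb EG_i\le\mathbb EP_i+\mathbb E\big[h(x_i)-h_{\pi(i)}(x_i)\big]+2\gamma\,\mathbb E\|\nabla h(x_i)\|^2+\Big(2\gamma-\frac{1-\tau}{2L}\Big)W_i. \tag{14}$$

*Step 2: The dependence between samples.* Fix $i$. Choose a position $s$ uniformly from $\{1,\dots,K\}$, independently of $\pi$, and let $J=\pi(s)$. Then $J$ is uniform and independent of $\pi$.

Let $x_i'$ be the iterate obtained after swapping positions $s$ and $i$ in $\pi$. The pair $(J,x_i')$ has the same distribution as $(\pi(i),x_i)$.

If $s\ge i$, then $x_i'=x_i$. If $s<i$, the two runs use the same clients before step $i$, except at step $s$. A gradient step of length $\gamma\le2/L$ on an $L$-smooth convex function is nonexpansive. Therefore

$$\|x_i'-x_i\|\le\gamma\|\nabla h_{\pi(s)}(x_s)-\nabla h_{\pi(i)}(x_s)\|.$$

For fixed $s<i$, both gradients on the right have second moment $W_s$, by exchangeability. Thus $\beta_i:=\mathbb E\|x_i'-x_i\|^2$ satisfies

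$$\beta_i\le\frac{4\gamma^2}K\sum_{s<i}W_s,\qquad\sum_{i\le n}\beta_i\le4\gamma^2W. \tag{15}$$

Smoothness and the Cauchy–Schwarz inequality now give

$$\mathbb E\big[h(x_i)-h_{\pi(i)}(x_i)\big]=\mathbb E\big[h_J(x_i)-h_J(x_i')\big]\le\sqrt{W_i\beta_i}+\frac L2\beta_i,$$

$$\mathbb E\|\nabla h(x_i)\|^2\le\mathbb E\|\nabla h_J(x_i)\|^2\le2W_i+2L^2\beta_i.$$

*Step 3: Summation.* Insert these bounds into (14), sum over $i$, and use (15). The total coefficient of $W$ is at most

$$\gamma(8+2L\gamma+16L^2\gamma^2)-\frac{1-\tau}{2L}\le10\gamma-\frac{1-\tau}{2L}=0.$$

The terms $P_i$ telescope, with $x_1-u=\tau(z-w^*)$ and $x_{n+1}-u=\tau(z^+-w^*)$. By convexity,

$$\mathbb E[F(a^+)-F^*]\le(1-\tau)(F(a)-F^*)+\frac{\tau^2}{2\gamma n}\big(\|z-w^*\|^2-\mathbb E\|z^+-w^*\|^2\big).$$

Multiply by $\alpha^+$ and use $\alpha^+\tau^2/(\gamma n)=L$. ∎

*Proof of the upper bounds:*

*1) Growth of the weight.* Initially $\Psi\le LR^2$, so the relative error of the anchor is at most $1/\alpha$. Since $\alpha^+\ge\sqrt{\nu\alpha}$,

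$$\alpha\ge\nu^{1-2^{-s}}\quad\text{after $s$ epochs}. \tag{16}$$

After $\lceil\log_2\log_2\nu\rceil$ epochs, we have $\alpha\ge\nu/2$. From then on $\alpha^+\le(1+\sqrt2)\alpha$, so

$$\sqrt{\alpha^+}-\sqrt\alpha=\frac{\sqrt{\nu\alpha}}{\sqrt{\alpha^+}+\sqrt\alpha}\ge\frac{\sqrt\nu}3.$$

Consequently,

$$\alpha\ge\nu r^2/9\quad\text{after $\lceil\log_2\log_2\nu\rceil+r$ epochs}. \tag{17}$$

*2) Reaching relative error $\delta/2$.* Take $n=K$. If $K\delta\ge1600$, then $\nu\delta/2\ge\sqrt{K\delta}$. By (16), the required weight $2/\delta$ is reached within

$$\Big\lceil\log_2\frac{\ln\nu}{\ln(\nu\delta/2)}\Big\rceil=O(1+N_1)$$

epochs. If $K\delta<1600$, then $\ln(2+K\delta)$ is bounded, and (17) shows that $O(1+N_1+N_2)$ epochs suffice.

*3) Reaching relative error $\varepsilon/2$.* Nothing remains to be done unless $\delta=1/\kappa>\varepsilon$. In that case, restart with $z=a$ and $\alpha=\kappa$. Strong convexity gives $\Psi\le2\kappa(F(a)-F^*)$.

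After $r=\lceil3\sqrt{\kappa/\nu}\rceil$ epochs, we have $\alpha\ge\kappa(1+r\sqrt{\nu/\kappa})$. The expected error has then been multiplied by at most $\min\{1/2,\,2\sqrt{\kappa/\nu}\}$. Repeating the restart

$$O\Big(1+\frac{\ln(\delta/\varepsilon)}{\ln(2+K/\kappa)}\Big)$$

times gives relative error $\varepsilon/2$. The total number of epochs is deterministic; call it $B$. We have shown that $B=O(N)$.

*4) Expected energy.* Each client completes $2B$ sessions. By Assumption 2, each completion is preceded by at most $q/(1-q)$ dropouts in expectation. Its expected energy is at most $2B\bar E$, which proves the upper bound in (1).

*5) Battery capacity.* Run the same policy, but stop and output $0$ if a required client has less than $E^{suc}$ remaining. For $q=0$, a capacity of $2BE^{suc}$ suffices, so let $q>0$.

Let $X$ be a client's number of dropouts in the run without stopping. Given the past, the number preceding each completion is dominated by a geometric variable. Hence

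$$\mathbb E\,q^{-X/2}\le\Big(\frac{1-q}{1-\sqrt q}\Big)^{2B}\le e^{2B\sqrt q}.$$

Set

$$t=\frac{4B\sqrt q+2\ln(K/\varepsilon)}{\ln(1/q)}.$$

Markov's inequality gives $\Pr(X>t)\le\varepsilon/K$. With capacity $2BE^{suc}+tE^{wat}$, the policy therefore stops early with probability at most $\varepsilon$. Since $F(0)-F^*\le LR^2/2$, its relative error is at most $\varepsilon$.

Finally, $\sqrt q/\ln(1/q)\le\frac12+\frac q{1-q}$, and $\ln(K/\varepsilon)\le3\ln(1/\varepsilon)$ when $\varepsilon\le K^{-1/2}$. The capacity is thus at most

$$4B\bar E+6E^{wat}\frac{\ln(1/\varepsilon)}{\ln(1/q)}.$$

This completes the proof of Theorem 1.

*6) The leading constant.* Put $\Lambda=\log_2\ln K$ and take $n=\lceil K/\sqrt\Lambda\rceil$. By (17), the weight reaches $K$ within $\Lambda+O(\Lambda^{1/4})$ epochs. Each epoch costs a client at most $(1+n/K)\bar E$ in expectation. The total is $(\Lambda+O(\sqrt\Lambda))\bar E$, which completes the proof of Theorem 2. ∎

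## VII. Conclusion

We determined the order of the energy that smooth convex FL requires from volatile clients, both in expectation and under a hard battery constraint. The answer contains a $\log\log K$ term that no selection rule and no fixed amount of local training can remove in high dimension. The same argument determines the randomized oracle complexity of smooth convex finite sums.

The results have three limits. First, the hard instances have very large dimension, at least $K^{\Omega(\log\log K)}$ in Theorem 2. Second, the algorithm assumes exact gradients and noiseless aggregation, and it uses many sequential rounds. The lower bounds remain valid with noise or a deadline, but need not be tight there. Third, the results are worst case over losses and dropout processes, so they do not rule out gains from adaptive selection on a particular population.
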